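\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{cla}[thm]{Claim}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\I{\mathcal{I}}
\def\J{\mathcal{J}}
\def\F{\mathcal{F}}
\def\X{\mathcal{X}}
\def\K{\mathcal{K}}
\def\A{\mathcal{A}}
\def\N{\mathcal{N}}
\def\eps{\varepsilon}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\dist{\operatorname{dist}}

\title[Local minimizers of the collision entropy]{Local minimizers of the collision entropy of a sum of IID random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether the R\'enyi entropy of a sum of $n\ge2$ IID random vectors in $\R^d$, with the entropy of a summand held fixed, has local minimizers that are not global. For the entropy of order two we show that it has infinitely many, and that their values accumulate at the optimal value of the same problem in $\R^D$, for every $D>d$. For the same order, the optimal value in dimension $d+1$ is the exact threshold for the support of a stationary density to be covered by boundedly many translates of an ellipsoid of fixed volume.
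\end{abstract}

\maketitle

\section{Introduction}

The collision entropy, or R\'enyi entropy of order two, of a random vector $X$ in $\R^d$ with density $f$ is $h_2(X)=-\log\|f\|_2^2$. Fix $n\ge2$, and let $X_1,\dots,X_n$ be independent copies of $X$. Then
$$h_2(X_1+\dots+X_n)-h_2(X)=-\log\J(f),\qquad \J(f)=\frac{\|f^{*n}\|_2^2}{\|f\|_2^2\,\|f\|_1^{2n-2}}.$$
Minimizing the entropy of the sum with $h_2(X)$ fixed therefore amounts, after a dilation, to maximizing $\J$ over the set $\F$ of probability densities with $\|f\|_2=1$. We write $\Lambda_d$ for the supremum. For the Shannon entropy, the corresponding problem is solved by the entropy power inequality.

R\'enyi versions of that inequality were proved by Bobkov and Chistyakov \cite{BC}, Ram and Sason \cite{RS}, Bobkov and Marsiglietti \cite{BM}, and Li \cite{Li}. Wu and Li \cite{WL} have recently determined the best constants valid in all dimensions at once. In a fixed dimension, Madiman and Wang \cite{MW} conjectured that generalized Gaussians are optimal. Jaye, Livshyts, Paouris and Pivovarov \cite{JLPP} proved that $\Lambda_d$ is attained, derived the Euler--Lagrange equation, and used it to disprove the conjecture for $d=1$, $n=2$. With the multiplier $\Lambda_d$ replaced by $\J(f)$, and with the inequality that holds off the support included, their equation for $f\in\F$ reads
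\begin{equation}\label{EL}
f=\Bigl(\frac{n}{\J(f)}\,f^{*n}*\wt f^{\,*(n-1)}-(n-1)\Bigr)_+,\qquad \wt f(x)=f(-x).
\end{equation}
We call its solutions \emph{stationary}.

All of this work concerns the global optimum. The variational approach of \cite{JLPP}, and the iteration proposed at the end of that paper, suggest a question that we have not seen raised: \emph{Can a distribution minimize the entropy of the sum among all nearby distributions of the same entropy without being optimal, and if so, which values can it give?} We measure nearness in $L^1\cap L^2$. On $\F$ this is equivalent to convergence in distribution, since both norms are fixed.

The answer is that the problem on the line already contains the sharp constants of all dimensions.

\begin{thm}\label{main}
Let $n\ge2$ and $D>d\ge1$. There are continuous, compactly supported local maximizers $f_i\in\F$ of $\J$ on $\R^d$ such that
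$$\J(f_i)>\Lambda_D\quad\text{and}\quad\J(f_i)\to\Lambda_D.$$
Moreover, $\Lambda_D$ lies in the $\lfloor (D-d)/2\rfloor$-th derived set of the set of values of local maximizers on $\R^d$.
\end{thm}

In particular $\Lambda_D<\Lambda_d$. Also $\Lambda_D\to0$, by the sharp Hausdorff--Young inequality \cite{Be}. So a local minimizer of the entropy can exceed the minimum by an arbitrarily large amount, and none of the iterated derived sets of the set of local minimum values is empty.

The densities $f_i$ consist of many bumps placed along a generalized arithmetic progression of rank $D-d$. Our second result says that $\Lambda_{d+1}$ is exactly the level at which such spreading becomes possible.

\begin{thm}\label{threshold}
Let $n\ge2$, $d\ge1$ and $\lambda>\Lambda_{d+1}$. There is $C=C(d,n,\lambda)$ such that, for every stationary $f\in\F$ on $\R^d$ with $\J(f)\ge\lambda$, the set $\{f>0\}$ is covered by $C$ translates of one ellipsoid of volume $1$. For $\lambda=\Lambda_{d+1}$ this is false, even for local maximizers.
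\end{thm}

The closest earlier result that we know is due to Shao \cite{Sh}, who showed that a set of large additive energy has a large piece in a progression of optimal rank. The positive part of Theorem \ref{threshold} follows the same route, which goes back to Green and Tao \cite{GT}; see Christ \cite{Ch1} for the use of Freiman's theorem in convolution inequalities. It is standard that a higher-dimensional configuration can be copied into $\R^d$ along a progression. The difficulty in Theorem \ref{main} is to make the copy stable. A maximizer on $\R^D$ can be dilated freely, and after discretization there is a gain in shrinking it towards a lower-dimensional one. We show that the oscillating term of a lattice point count creates barriers that stop this motion. We do not assume that the maximizers on $\R^D$ are unique or nondegenerate.

In Section \ref{problem} we extend the problem to the groups $\R^m\times\Z^l$. Sections \ref{round} and \ref{second} treat radial solutions and their second variation. In Sections \ref{lattice} and \ref{pinning} we replace up to three continuous variables by a fine lattice and find the barriers. Theorems \ref{main} and \ref{threshold} are proved in Sections \ref{local} and \ref{localized}, and we end with some remarks.

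\section{The constrained maximization problem}\label{problem}

Let $G=\R^m\times\Z^l$, with $m\ge1$ and points $(z,j)$. Let $\X(G)$ be the set of non-zero, non-negative functions in $L^1\cap L^2$, with norm $\|f\|=\|f\|_1+\|f\|_2$. We call $f(\cdot,j)$ a \emph{slice} of $f$, and write $S(f)$ for the set of $j$ whose slice is non-zero. Put
$$\I(f)=\|f^{*n}\|_2^2=\int_{\wh G}|\wh f|^{2n},$$
and define $\J$ as before. It does not depend on the normalization of Haar measure. It is invariant under the \emph{symmetries} $f\mapsto c\,f\circ\sigma$, where $c>0$ and $\sigma(z,j)=(Az+\ell(j),j)$ with $A$ invertible and $\ell$ affine.

Let $f^*$ be obtained by symmetric decreasing rearrangement of every slice. Then $\J(f^*)\ge\J(f)$, by the Brascamp--Lieb--Luttinger inequality \cite{BLL}. We call $f$ \emph{round} if $f=f^*$.

Set $a_f=n\|f\|_2^2/\I(f)$ and $b_f=(n-1)\|f\|_2^2/\|f\|_1$, and define
$$\wh{P_f}=a_f|\wh f|^{2n-2}\wh f,\qquad U_f=P_f-b_f,\qquad Tf=(U_f)_+.$$
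Equation (\ref{EL}) says that $Tf=f$, and we call any such $f\in\X(G)$ stationary. The function $P_f$ is continuous and vanishes at infinity, and $f\mapsto U_f$ is locally Lipschitz into $L^\infty$. Hence $T$ is locally Lipschitz on $\X(G)$, and if $f'$ is close to $f$, then $Tf'$ is supported close to the compact set $\{U_f\ge0\}$. The map $T$ commutes with symmetries and preserves roundness.

\begin{lem}\label{ascent}
Let $f\in\X(G)$ and $q=2n/(2n-1)$.

(a) Let $P$ be a real continuous function vanishing at infinity, possibly on another group of the same kind, with $\|\wh P\|_q\le C_0\|\wh{P_f}\|_q$. If $g=(P-b_f)_+$ is non-zero, then
$$\J(g)\ge C_0^{-2n}\J(f)\,\|g\|_2^2/\|f\|_2^2.$$

(b) We have $\|Tf\|_2^2\ge\|f\|_2^2+\|Tf-f\|_2^2$, and so
\begin{equation}\label{up}
\J(Tf)\ge\J(f)\bigl(1+\|Tf-f\|_2^2/\|f\|_2^2\bigr).
\end{equation}

(c) Local maximizers of $\J$ are stationary.
\end{lem}

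\begin{proof}
Put $X=\|g\|_2^2/\|f\|_2^2$ and $Y=\|g\|_1/\|f\|_1$. Since $\|\wh{P_f}\|_q=n\|f\|_2^2\,\I(f)^{-1/2n}$, the arithmetic-geometric mean and H\"older inequalities give
$$X^{1/n}Y^{(n-1)/n}\le\frac{X+(n-1)Y}{n}=\frac{\int Pg}{n\|f\|_2^2}\le C_0\Bigl(\frac{\I(g)}{\I(f)}\Bigr)^{1/2n}.$$
This is (a). Part (b) follows from $\int f\,Tf\ge\int fU_f=\|f\|_2^2$. For (c), the derivative of $\log\J$ in the direction $Tf-f$ equals $2\|f\|_2^{-2}\int(U_f-f)(Tf-f)$, and the integrand is at least $(Tf-f)^2$.
\end{proof}

The next lemma carries our examples back to Euclidean space. Define $\Phi_L:\R^d\times\Z^l\to\R^d$ by $\Phi_L(z,j)=z+(j_1L+\dots+j_lL^l)e_1$.

\begin{lem}\label{flatten}
Let $f\in\X(\R^d\times\Z^l)$ have compact support, and let $F$ be its push-forward under $\Phi_L$. If $L$ is large, then $\J(F)=\J(f)$, and $F$ is a local maximizer whenever $f$ is.
\end{lem}

\begin{proof}
Let $K$ be a compact neighborhood of the support of $f$ and of $\{U_f\ge0\}$. For large $L$, the map $\Phi_L$ is injective on the sumset $nK-(n-1)K$. On functions supported in $K$, push-forward therefore preserves $\J$ and commutes with $g\mapsto P_g$. If $f$ is a local maximizer, it follows that $TF=F$. For $F'$ near $F$, the function $TF'$ is then near $F$ and supported in $\Phi_L(K)$, so it is the push-forward of some $g$ near $f$. Thus $\J(F')\le\J(TF')=\J(g)\le\J(F)$.
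\end{proof}

\section{Round solutions of the Euler--Lagrange equation}\label{round}

From here until the end of Section \ref{local}, we assume $m\ge2$ and put
$$\gamma=(m+5)/2.$$
For round $g$, write $U_{T^2g}(z,j)=v_j(|z|^2)$. Let $r_j\ge0$ be the radius of the support of the $j$-th slice of $T^3g$, and put $\kappa_j=2\pi^{-3}r_j^{\gamma-1}v_j'(r_j^2)^2$. We denote the frequency dual to $z$ by $\xi$.

\begin{lem}\label{regular}
Let $Q$ be round and stationary. Statements (a) and (b) hold uniformly for round $g$ near $Q$.

(a) The Fourier transforms of $T^2g$ and $T^3g$ are $O((1+|\xi|)^{1-\gamma})$. The $v_j$ are bounded in $C^2$, and depend continuously on $g$ in $C^1$.

(b) The Fourier transform of the $j$-th slice of $(T^3g)^2$ is
$$\kappa_j|\xi|^{-\gamma}\cos(2\pi r_j|\xi|-\pi\gamma/2)+O(|\xi|^{-\gamma-1}).$$

(c) For $g=Q$, we have $v_j'<0$ on $[0,r_j^2]$ if $j\in S(Q)$, and $v_j<0$ on $(0,\infty)$ otherwise. In particular, $r_j$ and $\kappa_j$ are continuous at $Q$.
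\end{lem}

\begin{proof}
We use two classical facts about radial functions; see \cite[Chapter IV]{SW}. First, the Fourier transform of $(t-|z|^2)_+^\alpha$ is
$$\Gamma(\alpha+1)\pi^{-\alpha}(\sqrt t/|\xi|)^{m/2+\alpha}J_{m/2+\alpha}(2\pi\sqrt t\,|\xi|)=O\bigl(t^{\frac{m-1}4+\frac\alpha2}|\xi|^{-\frac{m+1}2-\alpha}\bigr).$$
Second, $(-\pi)^{-i}v^{(i)}(|\cdot|^2)$ on $\R^{m+2i}$ has the same radial Fourier profile as $v(|\cdot|^2)$ on $\R^m$. If that profile is $O((1+|\xi|)^{-\beta})$, it follows that $v^{(i)}$ is bounded when $\beta>m+2i$, and that $v^{(i)}(t)=O(t^{-(m-1)/4-i/2})$ when $\beta>(m+1)/2+i$.

The function $Tg$ is round, bounded and of bounded support. By the layer cake formula, its Fourier transform is $O((1+|\xi|)^{-(m+1)/2})$. So the second fact applies to the slices of $P_{Tg}$ with $\beta=3(m+1)/2$. If $v(|z|^2)$ is a slice of $U_{Tg}$ that is positive on the ball of radius $r$, then $v'$ is bounded, $v''(t)=O(t^{-(m-1)/4-1})$, and
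$$v(s)_+=-v'(r^2)(r^2-s)_++\int_0^{r^2}v''(t)(t-s)_+\,dt.$$
The first fact now gives the bound for $T^2g$, and the same argument applies to $T^3g$.

We may therefore take $\beta=3(m+3)/2$ for $P_{T^2g}$. This gives the rest of (a), with continuity following by dominated convergence. It also gives $(v_j^2)^{(4)}(t)=O(t^{-(m-1)/4-2})$. Taylor's formula shows that $v_j(s)_+^2$ equals
$$v_j'(r_j^2)^2(r_j^2-s)_+^2-(v_j'v_j'')(r_j^2)(r_j^2-s)_+^3+\frac16\int_0^{r_j^2}(v_j^2)^{(4)}(t)(t-s)_+^3\,dt,$$
and (b) follows from the asymptotics of the Bessel function.

For (c), put $q_j(w)=-\pi^{-1}v_j'(|w|^2)\mathbf 1_{\{|w|<r_j\}}\ge0$ on $\R^{m+2}$. Its marginal on $\R^m$ is $Q(\cdot,j)$, so
$$-\pi^{-1}v_j'(|w|^2)=a_Q\sum q_{j_1}*\dots*q_{j_{2n-1}}(w),$$
where the sum is over $j_1+\dots+j_n-j_{n+1}-\dots-j_{2n-1}=j$. If $j\in S(Q)$, one term is $q_j*q_j^{*(2n-2)}$, and $q_j^{*(2n-2)}$ is continuous and positive at $0$. Thus $\{v_j'<0\}$ is non-empty, open and closed in $[0,r_j^2]$, and so is the whole interval. It follows that every non-zero term of the sum is positive at $w=0$. Hence each non-zero slice of $P_Q$ has a strict maximum at the origin, which proves the other assertion.
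\end{proof}

\section{The second variation}\label{second}

Call a finite set $S\subset\Z^l$ \emph{rigid} if it affinely spans $\R^l$, and if every $c:S\to\R$ that respects all relations $j_1+\dots+j_n=j_{n+1}+\dots+j_{2n}$ in $S$ is affine. This is automatic for $l=0$.

In this section $Q$ is round and stationary, $S(Q)$ is rigid, and $\Omega=\{Q>0\}$. We write $DU_Q$ for the derivative of $f\mapsto U_f$ at $Q$, reading $\|f\|_1$ as $\int f$. The following lemma is an infinitesimal form of Steiner symmetrization. Christ \cite{Ch2} uses Steiner symmetrization for a similar purpose.

\begin{lem}\label{kernel}
Suppose that $\phi\in L^2(G)$ is odd in $z_1$ and satisfies $\phi=\mathbf 1_\Omega DU_Q[\phi]$. Then $\phi=\ell\,\partial_1Q$, where $\ell$ is an affine function of $(z_2,\dots,z_m,j)$.
\end{lem}

\begin{proof}
Write points of $G$ as $(s,u)$, with $s=z_1$. On $\Omega^+=\Omega\cap\{s>0\}$ put $\omega=-\partial_1Q$ and $c=\phi/\omega$. By Lemma \ref{regular}, $\omega$ is comparable to $s$, and $DU_Q[\phi]$ is $C^1$. So $c$ is bounded and $C^1$. With $\chi_s=\mathbf 1_{[-s,s]}$, we have
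$$Q(\cdot,u)=\int_0^\infty\chi_s\,\omega(s,u)\,ds,\qquad\phi(\cdot,u)=-\int_0^\infty\chi_s'\,(c\omega)(s,u)\,ds.$$

Let $\epsilon_i=1$ for $i\le n$, and $\epsilon_i=-1$ for $n<i\le2n$. On the $2n$-tuples of points $(s_i,u_i)\in\Omega^+$ with $\sum\epsilon_iu_i=0$, consider the measure $\mathfrak m$ with density
$$-(\chi_{s_1}*\dots*\chi_{s_{2n}})''(0)\prod_i\omega(s_i,u_i).$$
The first factor equals $\int(2\pi\xi)^2\prod\wh{\chi_{s_i}}(\xi)\,d\xi$. It is bounded and continuous. It is non-negative, because the convolution is largest at $0$, and it is positive when the $s_i$ are equal in pairs.

Write $c_i=c(s_i,u_i)$. Integrating out all points but one, we obtain
$$\int c_i^2\,d\mathfrak m=\frac1{a_Q}\int_{\Omega^+}c^2\omega\cdot(-2\partial_1P_Q)=\frac{\|\phi\|_2^2}{a_Q}.$$
Since $\phi$ is odd, $a_f$ and $b_f$ have zero derivative in the direction $\phi$. Pairing the equation for $\phi$ with $\phi$ therefore gives, for each $i$,
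$$\frac{\|\phi\|_2^2}{a_Q}=-\sum_{i'\ne i}\epsilon_i\epsilon_{i'}\int c_ic_{i'}\,d\mathfrak m.$$
Summing over $i$, we find that $\int(\sum\epsilon_ic_i)^2\,d\mathfrak m=0$. So $\sum\epsilon_ic_i=0$ near every tuple in which the $s_i$ are equal in pairs.

Take a tuple whose last $n$ points repeat the first $n$. Varying $s_1$ shows that $\partial_sc=0$. Moving $u_1$ and $u_2$ in opposite directions shows that the gradient of $c$ in $(z_2,\dots,z_m)$ is the same at any two points. Hence $c$ is a linear function of these variables plus a function of $j$. Finally, take all $s_i$ equal and small, with $z_2=\dots=z_m=0$ at every point. Rigidity then shows that the function of $j$ is affine.
\end{proof}

\section{Passing to a lattice}\label{lattice}

Fix $1\le k\le\min(3,m-1)$, and note that $k<\gamma-1$. Write $z=(x,y)\in\R^{m-k}\times\R^k$, and put
$$G_h=\R^{m-k}\times h\Z^k\times\Z^l,$$
giving each point of $h\Z^k$ mass $h^k$. For a function $F$ on $G$, let $\Delta_h(F)=\int_{G_h}F-\int_GF$. Limits are taken along sequences $h\to0$, and we often drop the index $h$.

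For $f\in\X(G_h)$, we regard $\wh f$ as a function on $\wh G$, equal to zero outside the fundamental domain $\Pi_h=\{|\xi_y|_\infty\le1/2h\}$. The formulas of Section \ref{problem} then define $U_f$ on all of $G$, and $Tf$ is the restriction of $(U_f)_+$ to $G_h$. We write $f_h\to Q$ if $\|f_h-Q\|\to0$ on $G_h$. In that case $\wh{f_h}\to\wh Q$ boundedly and in $L^2$, so $\J(f_h)\to\J(Q)$ and $U_{f_h}\to U_Q$ uniformly. The Lipschitz bounds for $U$ and $T$ near $Q$ are uniform in $h$.

Let $Q$ and $\Omega$ be as in Section \ref{second}. The next two statements also hold, with the same proofs, for sequences of functions on $G$ itself. In that case $x$ stands for all of $z$.

\begin{lem}\label{linear}
(a) Let $f_h,f_h'\to Q$ be supported in a fixed compact set, and let $\rho_h\ge\|f_h-f_h'\|_2$ be positive. Along a subsequence, $(f_h-f_h')/\rho_h$ converges weakly, as a measure, to some $\phi\in L^2(G)$. The functions $(U_{f_h}-U_{f_h'})/\rho_h$ then converge uniformly to $DU_Q[\phi]$, and their Fourier transforms are measures of bounded mass.

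(b) Suppose that $U_h,U_h'\to U_Q$ and $(U_h-U_h')/\rho_h\to w$ uniformly, where all functions are bounded and continuous. Then the quotients $((U_h)_+-(U_h')_+)/\rho_h$ are bounded, are supported in a fixed compact set, and converge to $w\mathbf 1_\Omega$ locally uniformly off the compact null set $\{U_Q=0\}$.
\end{lem}

\begin{proof}
In (a), the Fourier transforms of the quotients converge pointwise and boundedly. In the resulting expression for $(\wh{P_{f_h}}-\wh{P_{f_h'}})/\rho_h$, they are multiplied by polynomials of degree $2n-2\ge2$ in $\wh{f_h}$, $\wh{f_h'}$ and their conjugates, and these converge in $L^1$. The difference quotients of $a_f$ and $b_f$ converge for the same reason. Part (b) is immediate from Lemma \ref{regular}(c).
\end{proof}

For functions that converge as in (b), the integrals over $G_h$ and over $G$ have the same limit.

Call a function $f$ of bounded support \emph{balanced} if, under the measure $f$, the variable $x$ has mean zero and scalar covariance, and is uncorrelated with the discrete variables. Round functions are balanced. If $f_h\to Q$ with supports in a fixed compact set, then linear regression provides measure-preserving maps $\sigma_h\to\mathrm{id}$, as in the definition of a symmetry, for which $f_h\circ\sigma_h$ is balanced. This does not change $f_h^*$.

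\begin{prop}\label{symmetry}
If $f_h\to Q$ are balanced and supported in a fixed compact set, then for small $h$,
$$\|f_h-f_h^*\|_2\le C\bigl(\|Tf_h-f_h\|_2+\|Tf_h^*-f_h^*\|_2\bigr).$$
\end{prop}

\begin{proof}
Rearrangement is a contraction, so $f_h^*\to Q$. If the estimate fails, apply Lemma \ref{linear} with $\rho_h=\|f_h-f_h^*\|_2$. We obtain $\phi=\mathbf 1_\Omega DU_Q[\phi]$ with $\|\phi\|_2=1$.

For a unit vector $e$ in the $x$-space, the part of $\phi$ that is odd in the direction $e$ solves the same equation. By Lemma \ref{kernel} it equals $\ell\,\partial_eQ$, with $\ell$ affine in the other variables. Both $f_h$ and $f_h^*$ are balanced, so $\int\phi\,(x\cdot e)\,\ell=0$. This says that $\int\ell^2(x\cdot e)\,\partial_eQ=0$, whence $\ell=0$. Thus $\phi$ is radial in $x$.

The slices of $f_h$ and $f_h^*$ are equimeasurable. In the limit this gives $\int\chi\,\psi'(Q)\phi=0$ for all $\psi\in C_c^2(\R)$ and all continuous $\chi$ independent of $x$. As $Q$ is strictly decreasing in $|x|$ on $\Omega$, we conclude that $\phi=0$, a contradiction.
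\end{proof}

We can now describe the objects on which we shall do induction. A \emph{summit at level $\lambda$} is a non-empty compact set $\K\subset\X(G)$ with two properties.
\begin{enumerate}
\item Each $Q\in\K$ is round and stationary, with $S(Q)$ rigid, $\|Q\|_2=1$, $\max_jr_j=1$ and $\J(Q)=\lambda$.
\item Each $f$ close enough to $\K$ with $\J(f)\ge\lambda$ is the image of an element of $\K$ under a symmetry.
\end{enumerate}
In particular, $\J\le\lambda$ near $\K$. Note also that if such an image $Q'$ is round, with $\|Q'\|_2=1$ and $\max_j r_j=1$, then $Q'\in\K$.

\begin{lem}\label{base}
For $D\ge2$, there is a summit at level $\Lambda_D$ on $\R^D$.
\end{lem}

\begin{proof}
The proof of \cite[Proposition 2.2]{JLPP} shows that every maximizing sequence of round functions in $\F$ has a subsequence converging almost everywhere to a maximizer in $\F$. The norms are fixed, so the convergence holds in $L^1\cap L^2$. The round maximizers in $\F$ thus form a non-empty compact set. By Lemma \ref{regular}, it remains compact when rescaled as in (1). If $f$ is a maximizer near this set, then $f$ and $f^*$ are both stationary. After balancing, $f=f^*$ by Proposition \ref{symmetry}.
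\end{proof}

Fix a summit $\K$ at level $\lambda$. A \emph{model sequence} with limit $Q\in\K$ consists of numbers $h\to0$ and functions $u=g\circ\sigma$ on $G$, where $g\to Q$ is round and $\sigma\to\mathrm{id}$ is as in the definition of a symmetry. We put
$$V=U_{T^2u},\qquad\bar u=T^3u=V_+,\qquad \mathcal E_h(u)=\log\frac{\J(T^2u)}{\lambda}+\Delta_h(\bar u^2).$$
For $j\in S(Q)$, the $j$-th slice of $\bar u$ is supported on an ellipsoid. The projection of this ellipsoid to the $y$-space has support function
$$H_j(\nu)=c_j\cdot\nu+r_j(h)|A_h\nu|,$$
where $c_j\to0$ is affine in $j$, $A_h\to I$, and $r_j(h)\to r_j$. From now on $r_j$ and $\kappa_j$ refer to the limit $Q$.

Poisson summation and Lemma \ref{regular} give a series of the kind familiar from lattice point problems (cf.\ \cite{He}):
\begin{equation}\label{voronoi}
h^{-\gamma}\Delta_h(\bar u^2)=\sum_{\nu\in\Z^k\text{ primitive}}|\nu|^{-\gamma}\sum_{j\in S(Q)}\kappa_j\,Z\Bigl(\frac{H_j(\nu)}h\Bigr)+o(1),
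\end{equation}
where
$$Z(t)=\sum_{i\ge1}i^{-\gamma}\cos(2\pi it-\pi\gamma/2).$$
Since $k<\gamma-1$, they also show that the Fourier transforms of $\bar u|_{G_h}$ and $\bar u$ differ by $O(h^{\gamma-1})$. Consequently
\begin{equation}\label{alias}
\|U_{\bar u|_{G_h}}-U_{\bar u}\|_\infty=O(h^{\gamma-1}).
\end{equation}

\begin{prop}\label{compare}
(a) For each model sequence,
$$\log\bigl(\J(\bar u|_{G_h})/\lambda\bigr)\ge\mathcal E_h(u)-o(h^\gamma).$$

(b) Let $f_h\in\X(G_h)$ be supported in a fixed compact set, with $f_h\to Q\in\K$ and $\J(f_h)\ge\lambda$. Along a subsequence, there is a model sequence with limit $Q$ such that $\|f_h-\bar u\|=O(h^{\gamma/2})$ on $G_h$ and
$$\log\bigl(\J(f_h)/\lambda\bigr)\le\mathcal E_h(u)+o(h^\gamma).$$
\end{prop}

\begin{proof}
We have $\wh{P_{T^2u}}=O((1+|\xi|)^{3-3\gamma})$ and $3\gamma-3-m=\gamma+2$. So the $L^1$ and $L^q$ norms of $\wh{P_{T^2u}}$ over the other translates of $\Pi_h$ sum to $O(h^{\gamma+2})$. Apply Lemma \ref{ascent}(a) to the restriction of $P_{T^2u}$ to $G_h$, with $C_0=1+O(h^{\gamma+2})$. Part (a) follows, because the squared $L^2$ norm of $\bar u|_{G_h}$ is at least $\|T^2u\|_2^2+\Delta_h(\bar u^2)$, and $\|T^2u\|_2\to1$.

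For (b), put $g=(U_f)_+$ on $G$, and $\delta^2=|\Delta_h(g^2)|+h^\gamma$. Then $g\to Q$ and $\delta\to0$. Lemma \ref{ascent}, with $C_0=1$, gives
\begin{equation}\label{lift}
\lambda\ge\J(g)\ge\J(f)\Bigl(1+\frac{\|Tf-f\|_2^2-\Delta_h(g^2)}{\|f\|_2^2}\Bigr).
\end{equation}
Hence $\|Tf-f\|_2=O(\delta)$ and $\J(g)\ge\lambda-O(\delta^2)$. The functions $Tg$, $g^*$, $Tg^*$, $T^2g^*$, $T^3g^*$ all tend to $Q$, so their values lie in $[\J(g),\lambda]$. By (\ref{up}), each of these applications of $T$ moves the function by $O(\delta)$. Balancing $g$ and using Proposition \ref{symmetry} on $G$, we obtain a model sequence $u=g^*\circ\sigma$ with
$$\|g-\bar u\|_2+\|\bar u-T^2u\|=O(\delta),\qquad\J(T^2u)\ge\J(g).$$

Let $f'=\bar u|_{G_h}$ and $\rho=\delta+\|f-f'\|_2$. Define $w_h$ by
$$\rho\,w_h=U_f-V=(U_f-U_{f'})+(U_{f'}-U_{\bar u})+(U_{\bar u}-U_{T^2u}).$$
By Lemma \ref{linear}(a) and (\ref{alias}), along a subsequence $w_h$ converges uniformly to some $w$, and $\wh{w_h}$ has bounded mass. Lemma \ref{linear}(b) gives $\Delta_h((g-\bar u)^2)=o(\rho^2)$. Thus $\|Tf-f'\|_2\le O(\delta)+o(\rho)$, and so $\rho=O(\delta)$.

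Now write
$$g^2=\bar u^2+2\rho\,w_h\bar u+\rho^2R_h.$$
The remainder $R_h$ converges to $w^2\mathbf 1_\Omega$ in the manner of Lemma \ref{linear}(b), so $\Delta_h(R_h)\to0$. The quantity $\Delta_h(\rho\,w_h\bar u)$ is the integral against $\rho\,\wh{w_h}$ of the difference between the periodization of $\wh{\bar u}$ and $\wh{\bar u}$ itself, taken at the opposite frequency. This difference is $O(h^{\gamma-1})$ on $\Pi_h$, and is bounded everywhere. Off $\Pi_h$ we have $\rho\,\wh{w_h}=-\wh{P_{T^2u}}$. Therefore
$$\Delta_h(\rho\,w_h\bar u)=O(\rho h^{\gamma-1}+h^{\gamma+2})=o(\delta^2).$$
We conclude that $\Delta_h(g^2)=\Delta_h(\bar u^2)+o(\delta^2)$. By (\ref{voronoi}), this forces $\delta^2=O(h^\gamma)$. Both assertions follow, the second from (\ref{lift}).
\end{proof}

\section{Pinning the boundary}\label{pinning}

Let $s^*$ be the supremum of $\limsup h^{-\gamma}\mathcal E_h(u)$ over all model sequences. It is finite by (\ref{voronoi}). It is also positive: for $u=Q$, the series in (\ref{voronoi}) is a non-zero almost periodic function of $1/h$ with mean zero. Call a model sequence \emph{optimal} if $h^{-\gamma}\mathcal E_h(u)\to s^*$. Optimal sequences exist, by a diagonal argument and the compactness of $\K$. Passing to a subsequence, we assume that the \emph{phases}
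$$\theta_j(\nu)=\lim H_j(\nu)/h\in\R/\Z$$
exist for all $j\in S(Q)$ and all primitive $\nu$.

The first lemma says that different lattice directions can be tuned independently.

\begin{lem}\label{shift}
Let a model sequence and real numbers $t_\nu=t_{-\nu}$ be given. Along a subsequence, the maps $\sigma$ can be changed so that the phases become $\theta_j(\nu)+t_\nu r_j$.
\end{lem}

\begin{proof}
By a diagonal argument, it is enough to treat a finite set $\mathcal V$ of pairwise non-parallel $\nu$. Keep the centers $c_j$, and replace $A_h$ by $A_h+\eta B$, where $B$ is uniformly distributed in the unit ball of $k\times k$ matrices. The resulting change in $(H_j(\nu)/h)$ is a random point of the torus $(\R/\Z)^{S(Q)\times\mathcal V}$. A character $\chi$ of this torus takes the value
$$\exp\Bigl(2\pi i\sum_\nu\alpha_\nu\bigl(|(A_h+\eta B)\nu|-|A_h\nu|\bigr)\Bigr),\qquad\alpha_\nu=\frac1h\sum_j\chi_{j\nu}\,r_j(h).$$
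Pass to a subsequence along which, for each $\chi$, the vector $\alpha$ is either bounded or tends to infinity in a limiting direction $\alpha^0$. In the first case, the expected value of the character is $1+O(\eta)$.

In the second case, the function $A\mapsto\sum\alpha^0_\nu|A\nu|$ is not constant near $I$. Otherwise it would vanish there, by homogeneity. For $k=1$ this is absurd. For $k\ge2$ it would vanish identically, by analytic continuation, and its singularities along the subspaces $\{A\nu=0\}$ would force $\alpha^0=0$. So its gradient is non-zero almost everywhere near $I$. By non-stationary phase, the expected value tends to $0$ for each fixed small $\eta$.

If $\eta\to0$ slowly enough, the random point therefore converges in law to Haar measure on the annihilator of the group of characters of the first kind. These characters satisfy $\sum_j\chi_{j\nu}r_j=0$ for every $\nu$. So $(t_\nu r_j)$ lies in the support of the limit law, and suitable matrices $B$ exist.
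\end{proof}

Changing $\sigma$ does not affect $\J(T^2u)$. Hence every optimal sequence satisfies
\begin{equation}\label{critical}
\sum_{j\in S(Q)}\kappa_jr_j\bigl(Z'(\theta_j(\nu))+Z'(\theta_j(-\nu))\bigr)=0\quad\text{for all primitive }\nu.
\end{equation}
We shall also need the singularity of $Z$. By Hurwitz's formula \cite[Theorem 12.6]{Ap}, $Z$ is a positive multiple of $\zeta(1-\gamma,t)$ on $(0,1]$. It is therefore analytic off the integers, and near $0$,
\begin{equation}\label{hurwitz}
Z(t)=c\,t_+^{\gamma-1}+\text{an analytic function},\qquad c>0.
\end{equation}

Fix an optimal sequence $u^0$, with support functions $H_j^0$ and phases $\theta^0_j$, whose limit $Q$ has the largest possible number of non-zero slices. From now on, $h$ runs along this sequence. Put $S=S(Q)$, and let $\K_Q$ be the compact set of elements of $\K$ that have the same radii $r_j$ as $Q$ for all $j$. Let $\N\subset\Z^k$ consist of the vectors $\pm e_i$ and $\pm(e_i+e_{i'})$ with $i\ne i'$. An ellipsoid in $\R^k$ is determined, smoothly, by the values of its support function on $\N$.

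\begin{prop}\label{pin}
Assume either that $l=0$, or that $m$ is even and $k\ge2$. There is $\tau_0>0$ with the following property. If an optimal sequence with limit in $\K_Q$ satisfies $|H_j(\nu)-H_j^0(\nu)|\le\tau_0h$ for all $j\in S$ and $\nu\in\N$, then these differences are $o(h)$.
\end{prop}

\begin{proof}
Suppose not. Then there are optimal sequences, numbered by $i$, whose displacements
$$\mu^i_j(\nu)=\lim\bigl(H_j(\nu)-H_j^0(\nu)\bigr)/h$$
tend to zero on $\N$ as $i\to\infty$, but do not all vanish at some fixed $\nu_0\in\N$. Each $\mu_j^i$ is defined on all of $\R^k$, and is the sum of a linear form and a quadratic form divided by $|\nu|$. So it is homogeneous of degree one, and its Lipschitz constant tends to zero. The $i$-th sequence has phases $\theta^0_j+\mu^i_j$.

Suppose first that $l=0$, so there is one slice. After a translation that makes its center zero, Lemma \ref{shift} allows us to put every phase at a maximum point of $Z$. So all phases of an optimal sequence are maximum points of $Z$. There are only finitely many such points in $\R/\Z$, since $Z$ is analytic in $|t|^{1/2}$ on each side of $0$. Hence $\mu^i$ vanishes on $\N$ for large $i$, a contradiction.

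Now let $m$ be even and $k\ge2$. Put $\mathbf v_i=(\mu^i_j(\pm\nu_0))_{j,\pm}\ne0$. We may assume that $\mathbf v_i/|\mathbf v_i|\to\mathbf v$, and that the weights $\kappa_j$ of the $i$-th limit tend to numbers $\kappa_j^\infty>0$. Choose $\nu_1$ so that $\nu_0,\nu_1$ are part of a basis of $\Z^k$. For each integer $M\ge1$, the vector $\nu=M\nu_0+\nu_1$ is primitive, and
$$(\mu_j^i(\pm\nu))_{j,\pm}=M\mathbf v_i+o(1)\quad\text{as }i\to\infty,\text{ uniformly in }M.$$

\begin{cla}
Given $t_1,\dots,t_N>0$ and $\eps>0$, there are arbitrarily large indices $i_1,\dots,i_N$ and an integer $M\ge1$ such that, for each $a\le N$, the vector $M\mathbf v_{i_a}$ is at distance less than $\eps$ from $t_a\mathbf v$ modulo $1$.
\end{cla}

We use induction on $N$. The integers $M$ that satisfy the first $N-1$ conditions form a non-empty set of visiting times of a torus rotation to an open set. They therefore have gaps bounded by some $M_0$. If $i_N$ is large, every $M$ within $M_0$ of $t_N/|\mathbf v_{i_N}|$ satisfies the last condition. This proves the claim.

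Apply (\ref{critical}) at this single $\nu$ to the sequences $i_1,\dots,i_N$. Then let $\eps\to0$, and let the $t_a$ exhaust a dense subset of $(0,\infty)$. By compactness of the torus, we obtain $\psi_{j,\pm}\in\R/\Z$ such that
$$\sum_{j,\pm}\kappa_j^\infty r_j\,Z'(\psi_{j,\pm}+t\mathbf v_{j,\pm})=0\quad\text{for all }t>0.$$
As $\mathbf v\ne0$, one of the moving arguments is an integer at some $t_0>0$. By (\ref{hurwitz}), the left side near $t_0$ is
$$C_1(t-t_0)_+^{\gamma-2}+C_2(t_0-t)_+^{\gamma-2}+\text{an analytic function},$$
where $C_1,C_2\ge0$ are not both zero. This is impossible, since $\gamma$ is not an integer.
\end{proof}

\section{On the existence of local maximizers}\label{local}

\begin{prop}\label{descent}
Suppose that $\R^m\times\Z^l$ has a summit at level $\lambda$, and that $1\le k\le\min(3,m-1)$. Assume either that $l=0$, or that $m$ is even and $k\ge2$. Then $\R^{m-k}\times\Z^{k+l}$ has local maximizers with values $\lambda'>\lambda$ arbitrarily close to $\lambda$. If $m-k\ge2$, it has summits at these levels.
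\end{prop}

\begin{proof}
We keep the notation of Section \ref{pinning}. For $f\in\X(G_h)$, measure the displacement of the boundary by
$$E(f)=\max_{j\in S,\ \nu\in\N}\Bigl|\,\sup\{U_f(x,y,j):\ x\in\R^{m-k},\ y\in\R^k,\ \nu\cdot y=H_j^0(\nu)\}\Bigr|.$$
Suppose that $u$ is an optimal sequence with limit in $\K_Q$, and that $\|f_h-\bar u\|=o(h)$ on $G_h$. Since $\J(T^2u)=\lambda-O(h^\gamma)$, the inequality (\ref{up}) gives $\|\bar u-T^2u\|=O(h^{\gamma/2})$. With (\ref{alias}), this yields $\|U_{f_h}-V\|_\infty=o(h)$. By Lemma \ref{regular}(c), it follows that
\begin{equation}\label{window}
E(f_h)\ \text{ and }\ \max_{j\in S,\,\nu\in\N}|H_j(\nu)-H_j^0(\nu)|\ \text{ are comparable, up to }o(h),
\end{equation}
with constants depending only on $\K_Q$.

Call $f_h$ \emph{pinned} if there is such a $u$ for which the maximum in (\ref{window}) is $o(h)$. If $f_h$ is pinned, then so is $Tf_h$. So is the image of $f_h$ under symmetries of $G_h$ that tend to the identity, because these extend to symmetries of $G$ that fix $y$. So is $f_h^*$, because rearrangement in $x$ acts on $\bar u$ as such a symmetry.

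Call $f$ \emph{normalized} if it is balanced, $\|f\|_2=1$, and $\int f|x|^2/(m-k)=\int f|y|^2/k$. Write $f^\natural$ for the normalized image of $f$ obtained by balancing, dilating in $x$, and multiplying by a constant. For functions converging to an element of $\K$, with supports in a fixed compact set, this symmetry tends to the identity. Let $K=\{|z|\le2\}\times S'$, where $S'$ is the finite set of $j$ such that $U_{Q'}(0,j)\ge0$ for some $Q'\in\K$.

Fix small $\eps,\tau>0$. Let $\A_h$ be the closed set of normalized $f\in\X(G_h)$, supported in $K$, such that
$$\dist(f,\K_Q)\le\eps,\qquad E(f)\le\tau h,\qquad\J(f)\ge\J(\bar u^0|_{G_h}).$$
For small $h$ it contains $(\bar u^0|_{G_h})^\natural$. By Proposition \ref{compare}(a),
\begin{equation}\label{gain}
\log(\J(f)/\lambda)\ge(s^*-o(1))h^\gamma>0\quad\text{on }\A_h.
\end{equation}

\begin{cla}\label{ispinned}
Every sequence $f_h\in\A_h$ has a pinned subsequence.
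\end{cla}

Pass to a weak limit $Q'$. It lies within $\eps$ of $\K_Q$, so $\J(Q')\le\lambda$. Moreover $\|f_h\|_1\to\|Q'\|_1$, $\wh{f_h}\to\wh{Q'}$ pointwise, and $\|\wh{f_h}-\wh{Q'}\|_\infty\le2\eps+o(1)$. Put $t=\lim\|\wh{f_h}-\wh{Q'}\|_2^2$. The Brezis--Lieb lemma \cite{BL} gives
$$\lambda\bigl(\|Q'\|_2^2+t\bigr)\|Q'\|_1^{2n-2}\le\I(Q')+(2\eps)^{2n-2}t.$$
For small $\eps$, this forces $t=0$ and $\J(Q')=\lambda$. Thus $f_h\to Q'$, and $Q'$ is the image of an element of $\K$ under a symmetry. Its slices are supported on homothetic ellipsoids whose centers are affine in $j$.

Since $E(f_h)\to0$, the hyperplanes $\nu\cdot y=r_j|\nu|$, for $\nu\in\N$, are tangent to the $j$-th ellipsoid whenever $j\in S$. So this ellipsoid projects onto the centered ball of radius $r_j$. As $S$ spans, the $y$-components of all the centers vanish. The normalization then shows that $Q'$ is round. For small $\eps$, its slices with $j\notin S$ have radius less than $1$, so $Q'\in\K$.

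Proposition \ref{compare}(b) now provides a model sequence with limit $Q'$, and it is optimal by (\ref{gain}). We have $S(Q')\supset S$, so the choice of $Q$ gives $S(Q')=S$ and $Q'\in\K_Q$. If $\tau$ is a small enough multiple of $\tau_0$, then (\ref{window}) and Proposition \ref{pin} prove the claim.

\medskip
By the claim, $\lambda'=\sup_{\A_h}\J$ tends to $\lambda$. Also, the following hold for all small $h$ and all $f\in\A_h$:
\begin{itemize}
\item $\dist(f,\K_Q)<\eps$ and $E(f)<\tau h$;
\item $\{U_f\ge0\}$ lies in the interior of $K$;
\item $(Tf)^\natural$ and $((Tf)^*)^\natural$ belong to $\A_h$.
\end{itemize}

Fix such an $h$, and let $f_i$ be a maximizing sequence in $\A_h$. By (\ref{up}), $\|Tf_i-f_i\|_2\to0$. Along a subsequence, $a_{f_i}$ and $b_{f_i}$ converge, and $\wh{f_i}$ converges locally uniformly. Outside a compact set of frequencies, $|\wh{f_i}|\le2\eps$. Hence
$$\limsup_{i,i'}\|f_i-f_{i'}\|_2\le\limsup_{i,i'}\|\wh{P_{f_i}}-\wh{P_{f_{i'}}}\|_2\le C\eps^2\limsup_{i,i'}\|f_i-f_{i'}\|_2,$$
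with $C$ independent of $\eps$ and $h$. So $f_i$ converges. The set $\K'$ of maximizers in $\A_h$ is therefore non-empty and compact, and its elements are stationary.

If $f'\in\X(G_h)$ is close enough to $\K'$ and $\J(f')\ge\lambda'$, then $(Tf')^\natural\in\A_h$. By (\ref{up}), $f'=Tf'$, and $f'$ is the image of an element of $\K'$ under a symmetry. In particular, the elements of $\K'$ are local maximizers.

It remains to check property (1) of a summit. If $f\in\K'$, then $(f^*)^\natural\in\K'$, so $f^*$ is stationary. Proposition \ref{symmetry} shows that $f$ is round when $h$ is small. For rigidity, fix a small $\eta>0$ and put
$$S_0=\{(y,j)\in h\Z^k\times S:\ |y|<r_j-\eta\}.$$
For small $h$, each $f\in\K'$ is uniformly close to an element of $\K_Q$. So $S_0\subset S(f)$, and $f\le C\eta$ on all other slices. Every point of $S(f)$ then lies in $nS_0-(n-1)S_0$, for otherwise $P_f\le C\eta<b_f$ on that slice.

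Let $c:S(f)\to\R$ respect the additive relations. Its increment under a step $he_i$ is the same throughout $S_0$, so $c(y,j)=\beta\cdot y+c(0,j)$ there. Since $S$ is rigid, $c$ is affine on $S_0$, and hence on $S(f)$. Clearly $S_0$ spans, so $S(f)$ is rigid. Finally, if $m-k\ge2$, Lemma \ref{regular} allows us to rescale the elements of $\K'$ continuously so that they are normalized as in (1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Start from the summit of Lemma \ref{base}. If $D-d\le2$, apply Proposition \ref{descent} once, with $k=D-d$. Otherwise, first take a step with $k=1$ if $D$ is odd. Now $m$ is even and $m-d\ge2$. Take steps with $k=2$ until $m-d\in\{2,3\}$, and finish with $k=m-d$.

We reach $\R^d\times\Z^{D-d}$ after at least $\lfloor(D-d)/2\rfloor$ steps. At each step, the old level is a limit of strictly larger new ones. Lemma \ref{flatten} and a rescaling turn the final local maximizers into local maximizers in $\F$ on $\R^d$, with the same values. They are stationary, and so are continuous and compactly supported.
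\end{proof}

\section{Any stationary density above $\Lambda_{d+1}$ is localized}\label{localized}

We use three classical results. The Balog--Szemer\'edi--Gowers theorem \cite[Section 2.5]{TV} says that a finite set $A$ with at least $c|A|^3$ additive quadruples has a subset of proportional size and bounded doubling. Freiman's theorem \cite[Propositions 1.3 and 1.5]{GT} says that, for fixed $t$, a subset $A$ of $\Z^d$ of bounded doubling lies in a $t$-proper progression of bounded rank and size $O(|A|)$. Gabriel's inequality \cite[Theorem 374]{HLP} implies that, among sets $A_i\subset\Z$ of given odd cardinalities, centered intervals maximize the number of solutions of $\sum a_i=0$ with $a_i\in A_i$.

\begin{proof}[Proof of Theorem \ref{threshold}]
Let $f_i\in\F$ be stationary with $\J(f_i)\ge\lambda>\Lambda_{d+1}$, and put $\Omega_i=\{f_i>0\}$. It is enough to find a bounded cover along a subsequence. By (\ref{EL}), $f_i\le n/\lambda$ and $|\Omega_i|\le2/\lambda$. We begin with a concentration-compactness argument in the manner of Lions \cite{Lio}.

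\begin{cla}\label{tight}
Let $B_i=-B_i$ be compact sets such that $B_i+B_i$ is covered by boundedly many translates of $B_i$. Suppose that some translate of $B_i$ has $f_i$-mass bounded away from zero. Then, along a subsequence, $\Omega_i$ is covered by boundedly many translates of $B_i$.
\end{cla}

Choose translates of $B_i$ one after another, so that each captures at least half of the largest possible amount of the remaining mass. Along a subsequence, the mass captured at step $s$ tends to some $m_s$. Let $N_i\to\infty$ so slowly that the first $N_i$ translates capture mass tending to $m_\infty=\sum m_s>0$. Let $f_i'$ be the restriction of $f_i$ to these translates, and put $f_i''=f_i-f_i'$.

Every translate of $B_i$ has $f_i''$-mass at most $2/N_i$. The function $f_i'$ is bounded and, up to arbitrarily small mass, lives on boundedly many translates. So $f_i'*f_i''\to0$ uniformly, and hence in $L^2$.

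Suppose that $m_\infty<1$. One of the two pieces, say $w$, then has limiting mass in $(0,1/2]$. Expanding $\wh{f_i}=\wh{f_i'}+\wh{f_i''}$, we find
$$\|w\|_2^2\le\int P_{f_i}w\le\frac n\lambda\,\I(w)+o(1)\le\frac n\lambda\,4^{1-n}\Lambda_d\|w\|_2^2+o(1).$$
The bound on $|\Omega_i|$ keeps $\|w\|_2$ away from zero, so $\lambda\le n4^{1-n}\Lambda_d\le\Lambda_d/n$. But taking a product with a Gaussian shows that $\Lambda_{d+1}\ge\Lambda_d/\sqrt n$. This contradiction gives $m_\infty=1$.

Boundedly many translates thus carry all but a mass $\eta$ of $f_i$. Discarding the rest changes $f_i^{*n}*\wt f_i^{\,*(n-1)}$ by $O(\eta)$ uniformly. If $\eta$ is small, (\ref{EL}) shows that $\Omega_i$ is covered by boundedly many translates of the sumset $(2n-1)B_i$. The claim follows.

\medskip
Each $f_i$ is continuous and compactly supported. So we can choose a lattice $\mathcal L_i=\eps_i\Z^d$, with point masses $\eps_i^d$, so fine that the following hold. Restriction to $\mathcal L_i$ changes the two norms and $\J$ by $o(1)$. It changes the integrals of $f_i$ over convex sets, and over unions of lattice cells, by $o(1)$ uniformly. Finally, $A_i=\Omega_i\cap\mathcal L_i$ contains a lattice cube whose number of points tends to infinity.

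We have $\|f_i*f_i\|_2^2\ge\lambda$. So for a small constant $c$, the set $\{f_i>c\}\cap\mathcal L_i$ has size comparable to $\eps_i^{-d}$, and its number of additive quadruples is comparable to $\eps_i^{-3d}$. The first two results above give a symmetric progression $R_i$, of bounded rank and size $O(\eps_i^{-d})$, a translate of which has mass bounded away from zero. Apply Claim \ref{tight} to $R_i+[-\eps_i/2,\eps_i/2]^d$. We see that $A_i$ is covered by boundedly many translates of $R_i$. Since $f_i$ is bounded, $|A_i|\ge c\,\eps_i^{-d}$, so $A_i$ has bounded doubling. It therefore lies in a $2n$-proper progression of bounded rank $r$ and size $O(\eps_i^{-d})$, with side lengths $N_1\ge\dots\ge N_r$.

We can thus regard $f_i|_{\mathcal L_i}$ as a function on a box in $\Z^r$, without changing $\J$. It is bounded, and its mean over the box is bounded away from zero. Suppose that $r>d$ and $N_{d+1}\to\infty$. Replace the function, on each line in the first coordinate direction, by the equimeasurable symmetric decreasing function on $\R$. This preserves both norms. For $2n$ sets of size at most $N_1$, Gabriel's inequality bounds the number of solutions of $\sum\pm a_s=0$ by the corresponding integral for centered real intervals, plus $O(N_1^{2n-2})$. (Add a point to each non-empty set of even size.) By the layer cake formula, $\J$ decreases by at most $O(1/N_1)$.

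Doing this in the first $d+1$ directions gives a compactly supported function on $\R^{d+1}\times\Z^{r-d-1}$ with $\J\ge\lambda-o(1)$. By Lemma \ref{flatten}, this contradicts $\lambda>\Lambda_{d+1}$.

Hence $A_i$ is covered by boundedly many translates of a progression with at most $d$ generators and size $O(\eps_i^{-d})$. As $A_i$ contains a large cube, these generators span a subgroup of bounded index in $\mathcal L_i$. So the progression lies in a parallelepiped of bounded volume, a translate of which has mass bounded away from zero. Apply Claim \ref{tight} to this parallelepiped. It is covered by boundedly many translates of an ellipsoid of volume $1$, and the first assertion follows.

For the second, Proposition \ref{descent} with $m=d+1$, $l=0$ and $k=1$ produces local maximizers on $\R^d\times\Z$ with values above $\Lambda_{d+1}$ and arbitrarily many non-zero slices. Given $C$, take one with more than $C$ slices, rescale it, and apply Lemma \ref{flatten}. If $C$ translates of an ellipsoid of volume $1$ cover the support, then one of them covers a fraction $1/C$ of a given slice. This bounds the diameter of the ellipsoid independently of $L$. For large $L$, each translate therefore meets at most one slice, which is a contradiction.
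\end{proof}

\section{Remarks}

Our proofs are specific to the R\'enyi order two. It is used in Lemma \ref{ascent}, and wherever $P_f$ is treated as a convolution power of $f$. We expect Theorem \ref{main} to hold for every order $1<p<\infty$, but we have not proved this.

The local maximizers constructed here have disconnected supports. They show that neither stationarity nor local optimality certifies a global optimum. They do not bear on the question in \cite{JLPP} of uniqueness for $f*f*f=af+b$ on a single interval.

Finally, Theorem \ref{threshold} does not assert that only finitely many stationary values exceed a given $\lambda>\Lambda_{d+1}$. We do not know whether $\Lambda_{d+1}$ is the largest accumulation point of the stationary values in dimension $d$.

\end{document}
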